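# A Tight Cube-root Bound on Revenue Non-Monotonicity of Bayesian Auctions with Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the bidders' value distributions all move up. How much of the optimal revenue can the auctioneer lose, even if it knows the new distributions and redesigns the auction? With single-parameter bidders it loses nothing, whatever the feasibility constraint. We show that with two independent parameters per bidder it can lose almost everything. In an auction with $k$ bidders, binary values, and a constraint that is not downward-closed, the optimal revenue falls from $(1-o(1))k$ to $O(k^{2/3})$, under both Bayesian and dominant-strategy truthfulness. The example also shows that the approximate monotonicity theorem of Chen, Huang, Majdi, and Yan does not extend to two-parameter bidders.

For Bayesian truthful auctions the example is the worst possible. Suppose that valuations are linear in independent, nonnegative, finitely supported parameters, that the empty allocation is feasible, and that no allocation serves more than $k$ bidders. Then the optimal revenue falls by a factor of at most $O(k^{1/3})$, regardless of the numbers of bidders and parameters.

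## 1 Introduction

An auctioneer rarely knows the bidders' value distributions exactly, and a conservative estimate is often easier to obtain. Such an estimate certifies some revenue only if stronger bidders are worth at least as much to the auctioneer as weaker ones. This property is called *revenue monotonicity*: if $D$ stochastically dominates $\tilde D$, then $\mathrm{Opt}(D)\ge \mathrm{Opt}(\tilde D)$.

For independent single-parameter bidders, revenue monotonicity follows from Myerson's theory [18] under every feasibility constraint (see [9, 20]). Under matroid constraints, the auctioneer can even keep the auction that it designed for $\tilde D$ [9]. Chen, Huang, Majdi, and Yan [8] proved that this stronger property fails beyond matroids, but holds approximately when $D$ and $\tilde D$ are close. Their positive result needs no assumption on the constraint. For instance, it covers a project that must serve all bidders or none.

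This paper asks how much of that generality survives when a bidder has more than one parameter. The following constraint will be our running example.

> A developer can rebuild a block only by rehousing all $k$ residents. There are two kinds of apartments, and at most $m$ of the second kind can be built. Each resident has independent values for the two kinds.

### 1.1 The Extent of Non-monotonicity

Hart and Reny [12] discovered that revenue monotonicity fails for one bidder with independent values for two items. The loss in their example is small, and in the standard item-allocation models it has to be bounded. With independent items, the ratio $\mathrm{Opt}(\tilde D)/\mathrm{Opt}(D)$ is at most a constant for one subadditive bidder [19] and for many fractionally subadditive bidders [20]. The ratio can be infinite if a bidder's values are correlated [19]. To our knowledge, no super-constant ratio was known for independent values.

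**Our Contribution.** In the running example the ratio can be $\Omega(k^{1/3})$ (Theorem 3.1). A deterministic dominant-strategy auction earns $(1-o(1))k$ from the smaller distribution, while no Bayesian truthful auction earns more than $O(k^{2/3})$ from the larger one.

We prove a matching upper bound for Bayesian truthful auctions (Theorem 4.1). It holds for valuations that are linear in any number of independent, nonnegative, finitely supported parameters. The constraint may be arbitrary, provided that it allows the empty allocation and serves at most $k$ bidders at a time. The ratio is $O(1)$ if bidders can also be dropped individually (Corollary 4.4), and it is unbounded without the empty allocation (Remark 3.1). We do not prove an upper bound for the optimal dominant-strategy revenue.

The exponent comes from two sources of revenue. Suppose that a $\delta$ fraction of the bidders have low values. The auctioneer can charge for the choice between allocations, which yields about $\delta k$. It can also threaten to cancel the project if too many bidders claim low values, which yields about $\sqrt{k/\delta}$. The two meet at $\delta=k^{-1/3}$. The example shows that there may be no third source, and the upper bound shows that such sources always remain available.

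| Setting | Previously known | This paper |
|---|---|---|
| Single-parameter, any constraint | $1$ (see [9, 20]) | |
| One additive bidder, correlated values | $\infty$ [19] | |
| Independent parameters, bidders can be dropped | $>1$ [12]; $O(1)$ for item allocation [19, 20] | $O(1)$ (Cor. 4.4) |
| Independent parameters, empty allocation feasible | $>1$ [12] | $\Theta(k^{1/3})$ (Thms. 3.1, 4.1) |

*Table 1: The worst-case ratio $\mathrm{Opt}(\tilde D)/\mathrm{Opt}(D)$ over $D\succeq\tilde D$, for Bayesian truthful auctions. Our bounds are in the model of Section 2.*

### 1.2 Close Distributions

For single-parameter bidders, Chen et al. [8] showed that an $\epsilon$-close underestimate costs at most $\epsilon$ in revenue, whereas an arbitrary $\epsilon$-close estimate can cost $\Omega(\epsilon\sqrt k)$. Underestimating is therefore the safer error.

**Our Contribution.** With two-parameter bidders, the loss of $\Omega(\epsilon\sqrt k)$ occurs even for underestimates, and even if the auctioneer re-optimizes (Theorem 3.4). Under the uniform notion of closeness in [8], the loss on our feasible set grows from $O(\epsilon)$ to $\Omega(\epsilon k)$.

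### 1.3 Related Works

The known approximate monotonicity results for multi-parameter auctions [19, 20] build on the approximate optimality of simple auctions, such as selling separately or as one bundle [2, 7, 16]. Under a general constraint the auctioneer may be unable to sell anything separately. From this line of work we borrow the idea of treating one large coordinate apart from the rest. Ben-Moshe, Hart, and Nisan [5] studied the cost of insisting on monotone payments. Hartline [13] gave examples of non-monotone revenue in matching markets.

All-or-nothing constraints are the source of the $\Omega(\epsilon\sqrt k)$ bound in [8], and our example adds a second good to such a constraint. That few agents can be pivotal for a public decision is a classical observation [1, 17].

Our upper bound uses four further known techniques:

- Replacing bidders by surrogates with the right distribution [4, 14].
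- Discounting a menu to make it robust, attributed to Nisan in [3]; see also [11].
- The stopping argument of Hoffmann-Jørgensen [15].
- The one-coordinate-at-a-time comparison used for the van den Berg–Kesten inequality [6].

## 2 Preliminaries

**Notations.** For a number or vector $y$, let $y^+$ and $y^-$ be its coordinate-wise positive and negative parts, so that $y=y^+-y^-$. If $\Pr[\xi\ge\tau]\le a/\tau$ for all $\tau>0$, then $\Pr[\xi>\lambda a]\le1/\lambda$ for all $\lambda>0$, even when $a=0$. We use this without comment.

### 2.1 Multi-parameter Auctions

There are $n$ bidders, and bidder $i$ has a private type $v_i\in\mathbb R_+^{d_i}$. The auctioneer picks an allocation $x=(x_1,\dots,x_n)$, possibly at random, from a finite set $\mathcal X\subset\prod_i\mathbb R_+^{d_i}$. It also charges nonnegative payments. Bidder $i$'s utility is $v_i\cdot x_i$ minus its payment.

An allocation *serves* bidder $i$ if $x_i\ne0$. Let $k\ge1$ be the largest number of bidders served by an allocation in $\mathcal X$. For binary allocations, $k$ is at most the rank $\max_{x\in\mathcal X}\|x\|_1$ used in [8]. The two coincide in our example.

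A *value distribution* $D$ draws all coordinates $v_{ij}$ independently, each with finite support. Let $D_i$ be the distribution of $v_i$. We write $D\succeq\tilde D$ if every coordinate of $D$ first-order stochastically dominates that of $\tilde D$. In this case we can couple $v\sim D$ and $\tilde v\sim\tilde D$ so that $v\ge\tilde v$ coordinate-wise.

An auction is *Bayesian truthful* if, for each type in the support, reporting that type maximizes the bidder's expected utility and makes it nonnegative. The expectation is over the other bidders' types and the auction's randomness. An auction is *dominant-strategy truthful* if the same holds for every fixed report of the others. Denote the respective optimal expected revenues by $\mathrm{Opt}(D)$ and $\mathrm{Opt}_{\rm DS}(D)$. Clearly $\mathrm{Opt}_{\rm DS}(D)\le\mathrm{Opt}(D)$.

### 2.2 Closeness of Distributions

We recall two notions from [8] for values in $[0,1]$. Let $N$ be the total number of coordinates, and suppose that the rank is $k$. Two value distributions are *$\epsilon$-close* if the CDFs $F$ and $\tilde F$ of each coordinate satisfy, point-wise,

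$$|F-\tilde F|\le\sqrt{\min\{F(1-F),\tilde F(1-\tilde F)\}\cdot\frac{\epsilon^2}{4Nk}}+\frac{\epsilon^2}{2Nk}.$$

They are *uniformly $\epsilon$-close* if $|F-\tilde F|\le\epsilon/\sqrt{Nk}$.

Suppose that each coordinate belongs to a different bidder, that allocations lie in $[0,1]^N$, that $D\succeq\tilde D$, and that $0<\epsilon\le1$. Theorem 3.5 of [8] states that Myerson's auction for $\tilde D$ earns at least $\mathrm{Opt}(\tilde D)-\epsilon$ from $D$ if the distributions are $\epsilon$-close. It earns at least $\mathrm{Opt}(\tilde D)-\epsilon\sqrt{N/k}$ if they are uniformly $\epsilon$-close. We use this result only for comparison.

## 3 Revenue Non-monotonicity

### 3.1 Example with Two Parameters

**Example (Rehousing).** There are $n=k$ bidders, two goods, and an integer $1\le m\le k$. The feasible allocations are the empty one, and those in which every bidder gets one unit of exactly one good and at most $m$ bidders get good 2.

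For $0\le\eta\le\frac12$, define a value distribution $D^\eta$ with independent binary values:

$$\Pr[v_{i1}=0]=\frac m{2k},\qquad\Pr[v_{i2}=1]=\eta.$$

These distributions increase with $\eta$ in the dominance order.

**Theorem 3.1.** *Let $k\ge2$, $\frac1k\le\eta\le\frac12$, and $\lambda=(k\eta)^{1/3}$. In the rehousing example with $m=\lceil\lambda^2\rceil$,*

$$\mathrm{Opt}_{\rm DS}(D^0)\ge k-\frac{3k}\lambda,\qquad\mathrm{Opt}(D^\eta)\le\frac{3k}\lambda.$$

*In particular, for $\eta=\frac12$ the optimal revenue falls from $k-O(k^{2/3})$ to $O(k^{2/3})$.*

Under $D^0$, good 2 is worthless, so the auctioneer can exclude a bidder by handing it good 2. Under $D^\eta$, more bidders value this free good than the supply can accommodate. Most of them must be given good 1 cheaply, and then the other bidders can claim the same deal. The next two lemmas make this precise.

**Lemma 3.2.** $\mathrm{Opt}_{\rm DS}(D^0)\ge(k-m)(1-\frac2m)$.

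*Proof.* Call a bidder a *payer* if it reports $(1,0)$. If at most $m$ bidders are non-payers, give good 1 to each payer at price $1$ and give good 2 to the others for free. Otherwise, allocate nothing and charge nothing.

For any type in $[0,1]^2$ and any reports of the others, being a payer gives utility at most $0$, and being a non-payer gives utility at least $0$. For type $(1,0)$ both give exactly $0$. Hence the auction is dominant-strategy truthful.

Under $D^0$, the number of non-payers has mean $m/2$ and variance at most $m/2$. By Chebyshev's inequality it exceeds $m$ with probability at most $2/m$. When it does not, the revenue is at least $k-m$. ∎

**Lemma 3.3.** *For $0<\eta\le\frac12$, we have $\mathrm{Opt}(D^\eta)\le\frac m\eta+\frac k{\sqrt m}$.*

*Proof.* Write the four types as $00,01,10,11$, and let $q_{00},q_{01},q_{10},q_{11}$ be their probabilities. Fix a Bayesian truthful auction, and let $f(v)$ be the probability that it picks a nonempty allocation on profile $v$.

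When bidder $i$ has type $t$, let $a_i(t)$ and $b_i(t)$ be its probabilities of getting goods 1 and 2, and let $p_i(t)$ be its expected payment. A nonempty allocation serves everyone, so

$$y_i(t):=a_i(t)+b_i(t)=\mathbf E[f(v)\mid v_i=t].$$

Nonnegative utility gives $p_i(00)\le0$ and $p_i(01)\le y_i(01)\le y_i(01)-y_i(00)+1$. Type $11$ does not gain by reporting $00$, so

$$p_i(11)\le y_i(11)-y_i(00).$$

Type $10$ does not gain by reporting $11$, so

$$p_i(10)\le p_i(11)+a_i(10)-a_i(11)\le y_i(10)-y_i(00)+b_i(11).$$

Averaging over types and summing over bidders, the revenue is at most

$$\underbrace{\sum_i\big(\mathbf Ef-y_i(00)\big)}_{(a)}\;+\;\underbrace{q_{10}\sum_ib_i(11)+kq_{01}}_{(b)}.$$

Let $J$ be the number of bidders of type $00$. Since $0\le f\le1$ and $q_{00}\ge\frac m{4k}$,

$$(a)=\frac{\mathbf E[f\cdot(\mathbf EJ-J)]}{q_{00}}\le\frac{\mathbf E|J-\mathbf EJ|}{2q_{00}}\le\frac12\sqrt{\frac k{q_{00}}}\le\frac k{\sqrt m}.$$

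The supply of good 2 gives $q_{11}\sum_ib_i(11)\le m$. Therefore

$$(b)\le\frac{1-\eta}\eta\cdot m+\frac{m\eta}2\le\frac m\eta.\qquad∎$$

*Proof of Theorem 3.1.* We have $\lambda\ge1$, $2\lambda^3\le k$, and $\lambda^2\le m\le2\lambda^2\le k$. Lemma 3.2 gives

$$\mathrm{Opt}_{\rm DS}(D^0)\ge k-2\lambda^2-\frac{2k}{\lambda^2}\ge k-\frac{3k}\lambda.$$

Since $\eta=\lambda^3/k$, Lemma 3.3 gives $\mathrm{Opt}(D^\eta)\le2k/\lambda+k/\lambda$. ∎

**Remark 3.1.** If the empty allocation is infeasible, the ratio is unbounded even for one bidder. Let $\mathcal X=\{(1,0),(0,1)\}$, and let the value for good 1 be $0$ with probability $\delta$ and $1$ otherwise. If good 2 is worthless, the optimal revenue is $1-\delta$. Now let the value for good 2 be an independent copy of that for good 1. Type $11$ pays nothing, because it can imitate type $00$. The revenue is then at most $2\delta$.

### 3.2 Non-monotonicity for Close Distributions

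The rehousing example has $N=2k$ coordinates and rank $k$. If the coordinates belonged to $2k$ different bidders, the result of [8] would bound the two losses below by $\epsilon$ and $\sqrt2\,\epsilon$ respectively.

**Theorem 3.4.** *Let $k\ge128$ and $0<\epsilon\le1$. In the rehousing example with $m=16$, there are $\epsilon$-close distributions $D\succeq\tilde D$ with*

$$\mathrm{Opt}(D)\le\mathrm{Opt}(\tilde D)-\frac{\epsilon\sqrt k}{260},$$

*and there are uniformly $\epsilon$-close distributions $D\succeq\tilde D$ with*

$$\mathrm{Opt}(D)\le\mathrm{Opt}(\tilde D)-\frac{\epsilon k}{368}.$$

*Both statements also hold with $\mathrm{Opt}_{\rm DS}$ in place of $\mathrm{Opt}$.*

*Proof.* Let $\eta^*=64/k\le\frac12$. By Lemmas 3.2 and 3.3, either notion of optimal revenue is at least $3k/4$ at $D^0$ and at most $k/2$ at $D^{\eta^*}$. Hence, if we move from $0$ to $\eta^*$ in $L$ increasing steps, some step loses at least $\frac k{4L}$.

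For the first statement, let $L=\lceil64\sqrt k/\epsilon\rceil\le65\sqrt k/\epsilon$. Let $\eta_\ell=(\ell h)^2$, where $h=\sqrt{\eta^*}/L\le\frac\epsilon{8k}$. Since $\eta_\ell\le\frac12$,

$$\eta_{\ell+1}-\eta_\ell=2h\sqrt{\eta_\ell}+h^2\le\sqrt{\eta_\ell(1-\eta_\ell)\cdot\frac{\epsilon^2}{8k^2}}+\frac{\epsilon^2}{4k^2}.$$

The function $\eta(1-\eta)$ increases on $[0,\frac12]$, so consecutive distributions are $\epsilon$-close.

For the second statement, take $L=\lceil64\sqrt2/\epsilon\rceil\le92/\epsilon$ equal steps. Each has length at most $\epsilon/(\sqrt2k)$. ∎

## 4 Approximate Revenue Monotonicity

This section shows that the rehousing example is the worst case up to a constant factor.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Suppose that $0\in\mathcal X$ and that every allocation serves at most $k$ bidders. Then, for any value distributions $D\succeq\tilde D$ as in Section 2.1,*

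$$\mathrm{Opt}(\tilde D)\le Ck^{1/3}\cdot\mathrm{Opt}(D).$$

We will turn an optimal auction $M$ for $\tilde D$ into three auctions for $D$. We first describe them and derive the theorem from a single-bidder inequality (Lemma 4.3). We then prove that inequality.

### 4.1 Three Auctions

Fix a bidder $i$, and call the types in the support of $\tilde D_i$ *surrogates*. For a surrogate $s$, let $X_s\in\mathbb R_+^{d_i}$ and $p_s$ be the bidder's expected allocation and payment in $M$ when it reports $s$ and the other types are drawn from $\tilde D$.

A *lottery* $\sigma$ is a distribution over surrogates. We extend every quantity indexed by surrogates to lotteries by taking expectations. The truthfulness of $M$ says that, for all $s$ and $\sigma$,

$$p_s\le s\cdot X_s,\qquad p_s-p_\sigma\le s\cdot(X_s-X_\sigma).\tag{1}$$

We call $\tilde D_i$ itself the *default lottery*. Let $\bar X_i$ and $R_i$ be its allocation and payment, so that $\mathrm{Opt}(\tilde D)=\sum_iR_i$.

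A *scheme* assigns a lottery $\sigma(v)$ and a price $t(v)\ge0$ to each type $v$ in the support of $D_i$. We require that, for all such types $v$ and $v'$,

$$v\cdot X_{\sigma(v)}-t(v)\ge\max\big\{0,\;v\cdot X_{\sigma(v')}-t(v')\big\}.$$

The scheme is *balanced* if $\mathbf E_{v\sim D_i}\,\sigma(v)=\tilde D_i$.

Fix $0<\delta\le\frac12$, and let $Z_i=v\cdot\bar X_i$ for $v\sim D_i$. We define three quantities:

- $S_i$ is the largest expected price of a balanced scheme.
- $B_i=\max_{\tau\ge0}\tau\Pr[Z_i\ge\tau]$ is the monopoly revenue of the default lottery.
- $Q_i$ is the smallest number with $\Pr[Z_i\le Q_i]\ge\delta$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1,*

$$\sum_iS_i\le\mathrm{Opt}(D),\qquad\sum_iB_i\le k\,\mathrm{Opt}(D),\qquad\sum_iQ_i\le\big(11\sqrt{k\delta}+3\big)\mathrm{Opt}(D).$$

*Proof.* **Sorting.** Run the best balanced scheme for each bidder and charge its price. Draw a surrogate from each resulting lottery, and allocate as $M$ does on these surrogates. By balancedness, the other bidders' surrogates are distributed according to $\tilde D$. A bidder with lottery $\sigma$ therefore gets expected allocation $X_\sigma$. The auction is Bayesian truthful and earns $\sum_iS_i$.

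The other two auctions share a setup. Each bidder votes yes or no, and voting no is free. Independently of the votes, draw a proposal $x$ by running $M$ on a fresh sample from $\tilde D$. Note that $\mathbf Ex_i=\bar X_i$. Form a committee of exactly $k$ members from the bidders served by $x$, adding dummies as needed. The committee's votes decide between $x$ and $0$. Voting no always gives nonnegative utility.

**Dictatorship.** Pick a uniformly random member, and choose $x$ if and only if it is a bidder who voted yes. Voting yes rather than no adds $\bar X_i/k$ to bidder $i$'s expected allocation. Charge $\tau_i/k$ for a yes, where $\tau_i$ attains $B_i$. It is then optimal to vote yes exactly when $Z_i\ge\tau_i$, and the revenue is $\sum_iB_i/k$.

**Referendum.** Let $\ell$ be a most likely value of the binomial distribution $\mathrm{Bin}(k-1,\delta)$, and let $\gamma$ be its probability. Choose $x$ if and only if at most $\ell$ members vote no. Dummies vote no independently with probability $\delta$. Charge bidder $i$ the price $\gamma Q_i$ for a yes.

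Let bidder $i$ vote no if $Z_i<Q_i$ and yes if $Z_i>Q_i$. Randomize at equality so that it votes no with probability exactly $\delta$. When the others vote in this way, a member is pivotal with probability $\gamma$ for every proposal. A yes thus adds $\gamma\bar X_i$ to bidder $i$'s expected allocation, and the prescribed votes are optimal. The revenue is $\gamma(1-\delta)\sum_iQ_i$.

By Chebyshev's inequality, the binomial distribution puts mass at least $\frac34$ on at most $4\sqrt{k\delta}+1$ integers. Hence

$$\frac1{\gamma(1-\delta)}\le\frac83\big(4\sqrt{k\delta}+1\big)\le11\sqrt{k\delta}+3.\qquad∎$$

**Lemma 4.3 (Single-bidder Inequality).** *For every bidder $i$ and every $0<\delta\le\frac12$,*

$$R_i\le5000\Big(Q_i+\frac{S_i}\delta+\delta^3B_i\Big).$$

*Proof of Theorem 4.1.* Sum Lemma 4.3 over the bidders and apply Lemma 4.2:

$$\mathrm{Opt}(\tilde D)\le5000\Big(11\sqrt{k\delta}+3+\frac1\delta+\delta^3k\Big)\mathrm{Opt}(D).$$

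The theorem follows by choosing $\delta=\frac12k^{-1/3}$. ∎

**Corollary 4.4.** *Suppose that replacing any one bidder's allocation by $0$ preserves feasibility. Then $\mathrm{Opt}(\tilde D)\le O(1)\cdot\mathrm{Opt}(D)$ for all value distributions $D\succeq\tilde D$ as in Section 2.1.*

*Proof.* Draw a proposal $x$ as above. Without revealing it, offer $x_i$ to each bidder $i$ at price $\tau_i$, and drop those who decline. This gives $\sum_iB_i\le\mathrm{Opt}(D)$. For $\delta=\frac12$ we have $\Pr[Z_i\ge Q_i]\ge\frac12$, so $Q_i\le2B_i$. Now apply Lemma 4.3 and $\sum_iS_i\le\mathrm{Opt}(D)$. ∎

**Remark 4.1.** The corollary does not require that part of a bidder's allocation can be withheld, so it allows complementarities. For example, it covers a bidder whose value for a bundle is the sum of independent nonnegative weights of the hyperedges inside it: use one coordinate per hyperedge. For such a bidder, the guarantee of simple auctions in [10] degrades with the degree of the hypergraph.

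### 4.2 Proof of the Single-bidder Inequality

We drop the index $i$. Throughout, $v\sim D_i$ and $\tilde v\sim\tilde D_i$ are coupled so that $\tilde v\le v$, and $v_j$ denotes the $j$-th coordinate of $v$. Let

$$Y_s=X_s-\bar X,\qquad T=Q+\frac S\delta.$$

Note that $S\le T/2$.

The proof has three parts. First, we bound the value of what a surrogate adds to the default lottery (Lemmas 4.5 and 4.6). Second, we show that the payment $p_{\tilde v}$ is $O(T)$ with constant probability (Lemma 4.7). Third, we bound the contribution of very large payments (Lemma 4.8).

**Shadow Costs.** The schemes form a polytope, and balancedness is a system of linear equations. The system is feasible, since we may give every type the default lottery for free. By linear programming duality, there are numbers $c_s$ such that every scheme, balanced or not, satisfies

$$\mathbf E\big[t(v)-c_{\sigma(v)}\big]\le S-\bar c,\qquad\text{where }\bar c=\mathbf E\,c_{\tilde v}.\tag{2}$$

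Adding a constant to every $c_s$ preserves (2), so we may assume that $\min_sc_s=0$. Applying (2) to the scheme that always gives a zero-cost surrogate for free shows that $\bar c\le S$.

Consider a finite menu of lotteries with nonnegative prices, one of which is free. Letting each type pick a favorite entry defines a scheme. In particular, fix $\tau>0$, offer a lottery $\rho$ for free, and offer each surrogate $s$ at price $c_s+\tau$. Break ties toward the paid entries. Then (2) gives

$$\Pr\Big[\max_s\{v\cdot(X_s-X_\rho)-c_s\}\ge\tau\Big]\le\frac{S-\bar c+c_\rho}\tau.$$

We use two cases of this bound. Define $G(v)=\max_s\{v\cdot Y_s-c_s\}$. Taking $\rho$ to be the default lottery gives

$$\Pr[G(v)\ge\tau]\le\frac S\tau.\tag{3}$$

Next, take $\rho$ to be a single surrogate $r$. The maximum is at least its average under the default lottery, which is $-v\cdot Y_r-\bar c$. Since $\bar c+4(S-\bar c+c_r)\le4(S+c_r)$,

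$$\Pr\big[-v\cdot Y_r>4(S+c_r)\big]\le\frac14.\tag{4}$$

**Gains and Losses.** Inequality (3) bounds the net value $v\cdot Y_s$. This is not monotone in $v$, because the gain $v\cdot Y_s^+$ may be cancelled by the loss $v\cdot Y_s^-$. Such cancellation is what happens to type $11$ in the rehousing example. We now use independence to bound the two parts separately.

**Lemma 4.5.** *For every surrogate $s$, we have $\Pr[v\cdot Y_s^-\le6T+5c_s]\ge\frac12$.*

*Proof.* The variables $v\cdot Y_s^+$ and $v\cdot Y_s^-$ involve disjoint coordinates, so they are independent. Since $X_s\ge0$, we have $Y_s^-\le\bar X$. Hence $v\cdot Y_s^-\le Q$ with probability at least $\delta$.

If this event occurs together with $v\cdot Y_s^+>Q+c_s+4S/\delta$, then $G(v)>4S/\delta$. By (3), that has probability at most $\delta/4$. Independence therefore gives

$$\Pr\big[v\cdot Y_s^+>Q+c_s+4S/\delta\big]\le\frac14.$$

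Combining this with (4), with probability at least $\frac12$ we have

$$v\cdot Y_s^-=v\cdot Y_s^+-v\cdot Y_s\le Q+\frac{4S}\delta+4S+5c_s\le6T+5c_s.\qquad∎$$

**Lemma 4.6.** *Let $H(v)=\max_s\{v\cdot Y_s^+-6c_s\}-6T$. For every $\tau>0$, we have $\Pr[H(v)\ge\tau]\le2S/\tau$.*

*Proof.* Let $v'$ be an independent copy of $v$, and define

$$G'(v,v')=\max_s\{v\cdot Y_s^+-v'\cdot Y_s^--c_s\}.$$

Condition on $v$, and apply Lemma 4.5 to $v'$ and a surrogate attaining $H(v)$. This gives

$$\Pr[G'(v,v')\ge\tau]\ge\tfrac12\Pr[H(v)\ge\tau].$$

We have $G'(v,v)=G(v)$. By (3), it suffices to show that replacing $v'_j$ with $v_j$, for one $j$ after another, never decreases $\Pr[G'\ge\tau]$.

Consider the step for coordinate $j$, and condition on all variables with other indices. Each term of the maximum depends on at most one of $v_j$ and $v'_j$. It is nondecreasing in the former and nonincreasing in the latter. The event therefore has the form

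$$\{v_j\in I^+\}\cup\{v'_j\in I^-\},$$

where $I^+\subseteq\mathbb R$ is upward-closed and $I^-\subseteq\mathbb R$ is downward-closed.

Let $\alpha$ and $\beta$ be the probabilities of these two sets. Before the replacement, the event has probability $\alpha+\beta-\alpha\beta$. The two sets are either disjoint or cover $\mathbb R$, so after the replacement it has probability $\min\{1,\alpha+\beta\}$. This is at least as large. ∎

**Typical Payments.** We next find one surrogate that is cheap in both price and cost. Every type could imitate it, which limits the typical payment.

**Lemma 4.7.** $R\le65T+4\,\mathbf E(p_{\tilde v}-R)^+$.

*Proof.* The event $v\cdot\bar X\le Q$ has probability at least $\delta$. By (3) and Markov's inequality, each of the events $G(v)>3S/\delta$ and $c_{\tilde v}>3S/\delta$ has probability at most $\delta/3$. Some realization of $(\tilde v,v)$ thus satisfies the first event and neither of the other two. Let $r$ be its surrogate $\tilde v$. Then $c_r\le3T$, and by (1),

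$$p_r\le r\cdot X_r\le v\cdot X_r\le v\cdot\bar X+c_r+G(v)\le6T.$$

Now fix $r$, and let $(\tilde v,v)$ be random again. By (1) and $0\le\tilde v\le v$,

$$\begin{aligned}p_{\tilde v}&\le p_r+\tilde v\cdot(Y_{\tilde v}-Y_r)\\&\le p_r+v\cdot Y_{\tilde v}^++v\cdot Y_r^-\\&\le12T+6c_{\tilde v}+H(v)+v\cdot Y_r^-.\end{aligned}$$

We bound the last three terms as follows.

- By Markov's inequality, $c_{\tilde v}\le8S\le4T$ with probability at least $\frac78$.
- By Lemma 4.6, $H(v)\le16S\le8T$ with probability at least $\frac78$.
- By Lemma 4.5, $v\cdot Y_r^-\le21T$ with probability at least $\frac12$.

Hence $p_{\tilde v}\le65T$ with probability at least $\frac14$. Since $\mathbf Ep_{\tilde v}=R$,

$$\mathbf E(p_{\tilde v}-R)^+=\mathbf E(R-p_{\tilde v})^+\ge\frac{R-65T}4.\qquad∎$$

**Large Payments.** The tail bound of Lemma 4.6 is not integrable, so very large payments need another argument. They are mostly due to one large coordinate, and along one coordinate the single-parameter reasoning applies.

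**Lemma 4.8.** *For every positive $\theta\ge\max\{R,S\}$,*

$$\mathbf E\big[p_{\tilde v}\cdot\mathbf 1(p_{\tilde v}\ge16\theta)\big]\le53S+\frac{512(S+B)^2}\theta.$$

*Proof.* Let $v_{-j}$ be $v$ with coordinate $j$ set to zero. Let $v_{<j}$, $v_{\le j}$, and $v_{>j}$ keep only the indicated coordinates. Define

$$W(v)=\min_j\max_s\{v_{-j}\cdot X_s-2c_s\},\qquad\Phi(w)=\max_s\{w\cdot X_s-c_s\}.$$

We first bound the tail of $W$. The function $\Phi$ is nondecreasing, and $\Phi(0)=0$. Further, $\Phi(v)=G(v)+v\cdot\bar X$. By (3) and the definition of $B$, for $\tau>0$ we have

$$\Pr[\Phi(v)\ge\tau]\le\frac{2(S+B)}\tau.$$

Suppose that $W(v)\ge2\tau$. Then $\Phi(v)\ge\tau$, so there is a first index $j$ with $\Phi(v_{\le j})\ge\tau$. Since $W(v)\le\Phi(v_{<j})+\Phi(v_{>j})$, we also have $\Phi(v_{>j})\ge\tau$.

For each fixed $j$, the event $\Phi(v_{>j})\ge\tau$ is independent of the event that $j$ is the first index. Its probability is at most $\Pr[\Phi(v)\ge\tau]$. Summing over $j$ gives $\Pr[W\ge2\tau]\le\Pr[\Phi(v)\ge\tau]^2$. Thus $\Pr[W\ge\tau]\le16(S+B)^2/\tau^2$, and integration yields

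$$\mathbf E\big[W\cdot\mathbf 1(W\ge\theta)\big]\le\frac{32(S+B)^2}\theta.\tag{5}$$

Next, consider a discounted menu. It offers the default lottery for free, and each surrogate $s$ with $p_s\ge16c_s$ at price $p_s/2$. Let $P(v)=p_s$ if type $v$ picks such a surrogate $s$, and let $P(v)=0$ if it picks the default entry. The left-hand side of (2) is at least $\frac7{16}\mathbf EP-\bar c$. Therefore

$$\mathbf EP\le\frac{16}7S.\tag{6}$$

We claim that, whenever $p_{\tilde v}\ge16\theta$,

$$p_{\tilde v}\le16\max\{c_{\tilde v},\,P(v),\,W(v)\}.\tag{7}$$

Suppose not, and write $s=\tilde v$. Then $s$ is on the menu. Let $\rho$ be the lottery that $v$ picks. Both $p_\rho$ and $c_\rho$ are at most $p_s/16$. For the default entry this follows from $R,\bar c\le\theta$. For the other entries it follows from $c_\rho\le p_\rho=P(v)$.

Let $j$ attain the minimum in $W(v)$. Every lottery $\sigma$ satisfies $v_{-j}\cdot X_\sigma\le2c_\sigma+W(v)$. Hence both $v_{-j}\cdot X_s$ and $v_{-j}\cdot X_\rho$ are at most $\frac3{16}p_s$.

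Let $\Delta$ be the $j$-th coordinate of $X_s-X_\rho$. By (1) and $s\le v$,

$$s_j\Delta\ge p_s-p_\rho-v_{-j}\cdot X_s\ge\tfrac34p_s>0.$$

So $\Delta>0$, and therefore $v_j\Delta\ge\frac34p_s$. It follows that

$$v\cdot(X_s-X_\rho)\ge v_j\Delta-v_{-j}\cdot X_\rho\ge\tfrac9{16}p_s>\tfrac12p_s.$$

Type $v$ then strictly prefers $s$ to $\rho$. This contradiction proves (7).

If $p_{\tilde v}\ge16\theta$ and the maximum in (7) is $W(v)$, then $W(v)\ge\theta$. Thus

$$p_{\tilde v}\cdot\mathbf 1(p_{\tilde v}\ge16\theta)\le16\big(c_{\tilde v}+P(v)+W\cdot\mathbf 1(W\ge\theta)\big).$$

The lemma follows by taking expectations and using $\bar c\le S$, (5), and (6). ∎

*Proof of Lemma 4.3.* Let $U=T+\delta^3B$. We may assume that $R>U$. Set $\theta=R/\delta^6$, which is positive and at least $\max\{R,S\}$. Since $S+B\le U/\delta^3\le R/\delta^3$, we have $(S+B)^2/\theta\le U$. By Lemma 4.8, payments of at least $16\theta$ contribute at most $53S+512U$ to $\mathbf E(p_{\tilde v}-R)^+$.

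For the remaining payments, apply (1) with the default lottery:

$$p_{\tilde v}-R\le\tilde v\cdot Y_{\tilde v}\le v\cdot Y_{\tilde v}^+\le6c_{\tilde v}+6T+H(v).$$

They therefore contribute at most $6S+6T+\mathbf E\min\{H^+,16\theta\}$. By Lemma 4.6,

$$\mathbf E\min\{H^+,16\theta\}\le\frac R8+\int_{R/8}^{16\theta}\frac{2S}\tau\,d\tau=\frac R8+2S\ln\frac{128}{\delta^6}\le\frac R8+10T.$$

The last step uses $\ln(128/\delta^6)\le13\ln(1/\delta)\le5/\delta$.

Adding the two contributions and using $2S\le T\le U$, we get

$$\mathbf E(p_{\tilde v}-R)^+\le\frac R8+558U.$$

Lemma 4.7 now gives $R\le65U+R/2+2232U$, and hence $R\le5000U$. ∎
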